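\documentclass[11pt]{amsart}
\usepackage{amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\Sg}{\mathrm{Sg}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\E}{\mathfrak{E}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\bP}{\mathfrak{P}}
\newcommand{\U}{\mathfrak{U}}
\renewcommand{\phi}{\varphi}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title[A Single Binary Polymorphism]{A Countable Template and a Single Binary Polymorphism for Every Constraint Satisfaction Problem}
\author{Claude}
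\date{Autonomous unpublished manuscript}

\begin{abstract}
Bodirsky, Hils and Martin showed that every constraint satisfaction problem (CSP) has a template in which a first-order definable relation is primitive positive (pp) definable exactly when it is preserved by the polymorphisms of countably infinite arity. Their templates are highly saturated and in general uncountable.

We prove that every CSP, over a finite or countable relational signature, has a \emph{countable} template with \emph{one binary} polymorphism $f$ such that three conditions on a relation are equivalent: it is pp-definable; it is first-order definable with parameters and preserved by $f$; it is finitely generated under $f$. The pp-definition needs no larger quantifier rank than the first-order one. A second construction, with one unary and one binary polymorphism, gives the first equivalence (without parameters) in a template that retracts onto the given one and has the same pp-definable relations up to restriction.

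Both constructions change the first-order theory, and in general this is unavoidable. We exhibit a model-complete core theory with finite signature in no model of which the finitary polymorphisms characterize pp-definability of first-order definable relations. This answers a question of Bodirsky, Hils and Martin. For finite signatures we also show that the theory of our first template is Turing equivalent to the CSP, and that its polymorphisms determine which finite structures can be pp-constructed.
\end{abstract}

\maketitle

\section{Introduction}

A constraint satisfaction problem is specified by a relational structure $\A$ with finite signature, called its \emph{template}. An instance of $\CSP(\A)$ is a primitive positive (pp) sentence, and the task is to determine whether $\A$ satisfies it. Adding a pp-definable relation to the template does not change the complexity of the problem, so most complexity classifications begin by asking which relations are pp-definable. When $\A$ is finite or $\omega$-categorical, these are exactly the relations preserved by the polymorphisms of $\A$ \cite{BKKR,BN,Geiger}. Many familiar problems, such as solving linear equations over $\mathbb Z$ or over $\mathbb R$, have no template of either kind \cite{BHM}.

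Bodirsky, Hils and Martin \cite{BHM} extended the characterization to all CSPs. Every structure with countable signature has an elementary extension in which a first-order (fo) definable relation is pp-definable if and only if it is preserved by all polymorphisms of arity $\omega$. This statement has three costs: the relation must be fo-definable, the polymorphisms are infinitary, and the template is highly saturated. They show by examples that none of the three can simply be omitted \cite[Proposition 3.9]{BHM}. However, a CSP determines only the pp-sentences of its template. We use this freedom to remove the last two costs, and to offer an algebraic substitute for the first.

\head{Primitive positive definability}
Let $\A$ have an at most countable relational signature. We construct a countable structure $\U$ that satisfies the same pp-sentences as $\A$, and a binary polymorphism $f$ of $\U$, such that for every relation $R$ on $U$
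\begin{align*}
R \text{ is pp-definable}
&\iff R \text{ is fo-definable with parameters and preserved by } f\\
&\iff R \text{ is generated under } f \text{ by finitely many tuples}
\end{align*}
(Theorem~\ref{thm:main}). The first equivalence strengthens the result of \cite{BHM} on CSPs, their Corollary 3.6. It is also quantitative: an fo-definition of quantifier rank $r$ yields a pp-definition of rank at most $r$. The second equivalence has no definability hypothesis at all, so the pp-definable relations can be read off from the algebra $(U;f)$.

The structure $\U$ depends only on the pp-sentences true in $\A$. One may instead wish to keep the pp-definable relations of a particular template. Theorem~\ref{thm:retract} does this with one unary and one binary polymorphism, for relations that are fo-definable without parameters. Its template has $\A$ as a retract, and is countable if $\A$ is.

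No choice of template improves the form of these criteria for all CSPs. There is a CSP for which endomorphisms are insufficient in every template. There is another for which every template has continuum many relations that are invariant under polymorphisms of all arities (Proposition~\ref{prop:tight}).

\head{Existential-positively closed models}
The paper \cite{BHM} closes by asking whether finitary polymorphisms suffice when the structure is existential-positively closed (epc), or epc and saturated, or has a model-complete core theory. We give a negative answer to all three versions, with a single theory over a finite signature (Theorem~\ref{thm:epc}). In models of that theory of size below the continuum, even the polymorphisms of arity $\omega$ do not suffice. So in general neither finite arity nor countability can be reached by an elementary extension.

\head{Applications}
For finite signatures, the fo-theory of $\U$ is Turing equivalent to $\CSP(\A)$, and pp-definability in $\U$ is decidable relative to $\CSP(\A)$. We also extend the description of the pp-constructible finite structures given by Barto, Opr\v{s}al and Pinsker \cite{BOP} from $\omega$-categorical templates to all CSPs, with $\U$ as the template.

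\head{Related work}
Bodirsky, Martin and Mottet \cite{BMM} showed that in a countable saturated structure finitary polymorphisms suffice for fo-definable relations consisting of finitely many orbits. Romov \cite{Romov} and Pech and Pech \cite{PP} studied the countable structures in which every invariant relation is pp-definable. These results restrict the relation or the structure, whereas ours apply to every CSP.

Several of our tools come from elsewhere. The gluing construction behind $\U$ and the argument for Proposition~\ref{prop:qe} are adapted from Rossman's proof of the equirank homomorphism preservation theorem \cite{Rossman}. That theorem is known to relativize to classes closed under inverse homomorphisms \cite{AR,Rossman}. Models in which all pp-types are principal, as they are in $\U$, underlie Barr's embedding theorem for regular categories \cite{Barr,Makkai}. Coding countably many operations in a binary one is a classical idea \cite{Los}; here the code must itself be a polymorphism. Our contribution in Theorem~\ref{thm:main} is to obtain all these features in one template, and to derive from them the criteria for pp-definability. Theorem~\ref{thm:retract} combines the theorem of \cite{BHM} with that of Feferman and Vaught \cite{FV}. Countable subpowers were used for a different preservation theorem by Chen and M\"uller \cite{CM}.

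\section{Preliminaries}

\subsection{Structures, formulas and operations}

Signatures are at most countable and consist of relation symbols of positive arity. Constants are allowed only in Theorems~\ref{thm:bhm}, \ref{thm:fv} and~\ref{thm:retract}; elsewhere they should be replaced by unary relations, which does not affect the complexity of a CSP. Structures are non-empty, the domain of $\A$ is $A$, and we identify a subset of $A$ with the substructure that it induces.

A \emph{fact} of $\A$ is a tuple in one of its relations, labelled by the relation symbol. A structure is \emph{finitely presented} if it has finitely many elements and finitely many facts. A set $W\subseteq A$ is \emph{closed} if every fact with an entry in $W$ has all its entries in $W$. Preimages of closed sets under homomorphisms are closed. A \emph{retraction} is a homomorphism onto a substructure that fixes this substructure pointwise.

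A \emph{pp-formula} is built from atomic formulas (including equalities), $\top$ and $\bot$ using $\wedge$ and $\exists$. If $\vee$ is also allowed, the formula is \emph{existential positive} (ep). We do not require prenex form, and the \emph{rank} of a formula is the nesting depth of its quantifiers. We write $\phi^\A$ for the relation that $\phi$ defines in $\A$. Definitions have no parameters unless we say otherwise.

Let $\K$ be finitely presented and let $\bar c$ be a tuple from $K$. The \emph{canonical query} of $(\K,\bar c)$ is the pp-formula that holds of $\bar b$ in $\B$ if and only if some homomorphism $\K\to\B$ maps $\bar c$ to $\bar b$. Every satisfiable pp-formula is logically equivalent to a canonical query.

A \emph{polymorphism} of $\A$ of arity $\kappa$ is a homomorphism $\A^\kappa\to\A$. Operations act on tuples componentwise. Polymorphisms of every arity preserve all pp-definable relations. We write $\Pol(\A)$ for the set of finitary polymorphisms, and $\Inv(F)$ for the set of relations, of finite positive arity, preserved by all operations in $F$.

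The next two results are needed for Theorem~\ref{thm:retract}, but not for Theorem~\ref{thm:main}.

\begin{thm}[{\cite[Lemma 3.3 and Theorem 3.5]{BHM}}]\label{thm:bhm}
Every structure with countable signature has an elementary extension $\M$ in which every fo-definable relation that is preserved by all polymorphisms of arity $\omega$ is pp-definable.
\end{thm}

\begin{thm}[Feferman and Vaught \cite{FV}]\label{thm:fv}
For every fo-formula $\phi(\bar x)$ there are an integer $t\ge1$ and fo-formulas $\alpha_1(\bar x),\dots,\alpha_m(\bar x)$, exactly one of which holds of any tuple in any structure, with the following property. In a direct product $\prod_{i<\omega}\M_i$, the truth of $\phi(\bar u)$ depends only on the numbers
\[ \min\bigl(t,\ |\{i : \M_i\models\alpha_j(\bar u(i))\}|\bigr), \qquad j=1,\dots,m. \]
\end{thm}

\subsection{The constraint satisfaction problem}

Two structures with the same signature are \emph{equivalent} if they satisfy the same pp-sentences. This holds if and only if the same finitely presented structures map homomorphically to them. For finite signatures, equivalent structures are exactly the templates of the same CSP. Homomorphically equivalent structures are equivalent.

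\section{Primitive positive definability}

\subsection{An equivalent template}\label{sec:template}

Fix a structure $\A$ with signature $\tau$. Let $\mathcal K$ be the set of finitely presented $\tau$-structures that have a domain of the form $\{1,\dots,m\}$ and map homomorphically to $\A$. It is countable and non-empty, and it depends only on the pp-sentences true in $\A$. We build a chain $\U_0\subseteq\U_1\subseteq\cdots$ from $\mathcal K$.

Let $\U_0$ be the disjoint union of one copy of $\K$ for each pair $(\K,z)\in\mathcal K\times\mathbb Z$. We call this copy a \emph{block}, of \emph{level} $z$.

A \emph{patch} over $\U_n$ is a triple $p=(\K,X,h)$, where $\K\in\mathcal K$, $X\subseteq K$, and $h\colon\K\to\U_n$ is a homomorphism. Patches over different stages are regarded as distinct. For each patch $p$ take a set $N_p=\{(p,v):v\in K\setminus X\}$ of new elements, and put
\[ \iota_p(v)=\begin{cases} h(v) & \text{if } v\in X,\\ (p,v) & \text{otherwise.}\end{cases} \]
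The structure $\U_{n+1}$ is obtained from $\U_n$ by adding, for every patch $p=(\K,X,h)$ over $\U_n$, the elements of $N_p$ and the images under $\iota_p$ of all facts of $\K$.

A fact of $\K$ that lies inside $X$ is sent to a fact already present in $\U_n$. Hence $\U_n$ is an induced substructure of $\U_{n+1}$, and every new fact meets exactly one of the sets $N_p$. The facts of $\U_{n+1}$ that meet $N_p$ are images of facts under $\iota_p$. Sending each $(p,v)$ to $h(v)$ defines a retraction $\rho_n\colon\U_{n+1}\to\U_n$.

Let $\U=\bigcup_n\U_n$. Composing the maps $\rho_n$ gives a retraction of $\U$ onto each $\U_n$. We denote the one onto $\U_0$ by $\rho$. The \emph{level} $\ell(u)$ of $u\in U$ is the level of the block containing $\rho(u)$.

\begin{lem}\label{lem:basic}\leavevmode
\begin{enumerate}[\rm(1)]
\item $\U$ is countable and equivalent to $\A$.
\item Every non-empty finite subset of $U$ induces a finitely presented structure.
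\item All entries of a fact of $\U$ have the same level, and $\U$ has an automorphism $s$ with $\ell(s(u))=\ell(u)+1$ for all $u$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) There are countably many patches over a countable structure. We have homomorphisms $\U\to\U_0\to\A$, and every member of $\mathcal K$ maps to $\U$.

(2) A fact either lies in a block, or is created by a patch $p$ and meets $N_p$. A finite set meets finitely many blocks and finitely many sets $N_p$, and each of these accounts for finitely many facts.

(3) The map $\rho$ sends each fact into a single block. On $\U_0$, let $s$ move each block to the next copy of the same structure. Extend $s$ from $\U_n$ to $\U_{n+1}$ by $s((\K,X,h),v)=((\K,X,s\circ h),v)$. This is an automorphism of $\U_{n+1}$ that commutes with $\rho_n$.
\end{proof}

\begin{lem}\label{lem:local}
Every non-empty finite $Y\subseteq U$ is contained in a finite set $F$ for which there are a closed set $W\supseteq F$ and a retraction $r\colon W\to F$.
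\end{lem}

\begin{proof}
We prove the statement with $\U_n$ in place of $\U$, by induction on $n$. The lemma then follows by pulling $W$ back along the retraction $\U\to\U_n$.

(Base case.) Let $F=W$ be the union of the blocks that meet $Y$.

(Inductive step.) Let $Y\subseteq U_{n+1}$, and let $P$ be the finite set of patches $p$ over $\U_n$ such that $N_p$ meets $Y$. Choose $F'$, $W'$ and $r'$ in $\U_n$ for the finite set consisting of $Y\cap U_n$ and the images $h(K)$ for all $(\K,X,h)\in P$. Put
\[ N=\bigcup_{p\in P}N_p,\qquad F=F'\cup N,\qquad W=\rho_n^{-1}(W'). \]
Then $W$ is closed and $Y\subseteq F\subseteq W$. Let $r\colon W\to F$ be the identity on $N$ and $r'\circ\rho_n$ elsewhere. It fixes $F$ pointwise. A fact that meets $N$ lies in the image of some $\iota_p$ with $p\in P$, hence in $F$, and so it is fixed by $r$. On any other fact in $W$, the map $r$ agrees with the homomorphism $r'\circ\rho_n$.
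\end{proof}

\subsection{Finitely generated relations}

For $\bar a_1,\dots,\bar a_n\in U^k$ put
\[ \Sg(\bar a_1,\dots,\bar a_n)=\{g(\bar a_1,\dots,\bar a_n): g \text{ an $n$-ary polymorphism of } \U\}. \]
This is the least relation in $\Inv(\Pol(\U))$ that contains the given tuples.

\begin{lem}\label{lem:sg}
Every relation $\Sg(\bar a_1,\dots,\bar a_n)$ is pp-definable in $\U$. Conversely, every non-empty pp-definable relation is of the form $\Sg(\bar c)$.
\end{lem}

\begin{proof}
Take $F$, $W$ and $r$ from Lemma~\ref{lem:local} for the set of entries of $\bar a_1,\dots,\bar a_n$. The power $F^n$ is finitely presented, by Lemma~\ref{lem:basic}(2). Let $\bar a$ be the $k$-tuple from $F^n$ whose $j$-th entry lists the $j$-th entries of $\bar a_1,\dots,\bar a_n$. We claim that the canonical query $\pi$ of $(F^n,\bar a)$ defines $\Sg(\bar a_1,\dots,\bar a_n)$.

Restricting polymorphisms to $F^n$ gives one inclusion. For the other, let $h\colon F^n\to\U$ be a homomorphism, and put
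\[ g(u_1,\dots,u_n)=\begin{cases} h(r(u_1),\dots,r(u_n)) & \text{if } u_1,\dots,u_n\in W,\\ u_1 & \text{otherwise.}\end{cases} \]
Since $W^n$ is closed in $\U^n$, this is a polymorphism, and $g(\bar a_1,\dots,\bar a_n)=h(\bar a)$.

Now let $\theta$ be a pp-formula that is satisfiable in $\U$. It is equivalent to the canonical query of some $(\K,\bar c)$ with $\K\in\mathcal K$. Identify $\K$ with one of its blocks. The argument above applies with $n=1$, $F=K$, $W=\rho^{-1}(K)$ and $r=\rho|_W$, and it shows that $\theta^\U=\Sg(\bar c)$.
\end{proof}

The levels give enough room to store a dense set of binary polymorphisms in a single one.

\begin{lem}\label{lem:f}
$\U$ has a binary polymorphism $f$ with $\Inv(\{f\})=\Inv(\Pol(\U))$.
\end{lem}

\begin{proof}
Since $U$ is countable, there is a sequence $g_0,g_1,\dots$ of binary polymorphisms such that every binary polymorphism agrees on any given finite set with $g_n$ for infinitely many $n$. Let $m_n=(n+1)^2$ and $J_n=[m_n-n,m_n+n]$. These intervals are pairwise disjoint, and $\min J_n>n$. Define
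\[ f(u,v)=\begin{cases} g_n(u,s^{-m_n}(v)) & \text{if } |\ell(u)|\le n \text{ and } \ell(v)\in J_n,\\ s(u) & \text{if there is no such } n.\end{cases} \]
The pair $(\ell(u),\ell(v))$ is constant on each fact of $\U^2$, and for each value of this pair $f$ agrees with a polymorphism. So $f$ is a polymorphism. Moreover $f(u,u)=s(u)$ for all $u$, and
\[ f(u,s^{m_n}(v))=g_n(u,v)\quad\text{whenever } |\ell(u)|,|\ell(v)|\le n. \]
Thus every binary polymorphism agrees on each finite set with a term operation of $f$. It follows that a relation $R$ preserved by $f$ is preserved by all binary polymorphisms, and hence by all endomorphisms.

We show by induction on $n$ that $\Sg(\bar a_1,\dots,\bar a_n)\subseteq R$ for all $\bar a_1,\dots,\bar a_n\in R$. The case $n=1$ is done. For $n>1$, Lemma~\ref{lem:sg} gives $\bar c$ with $\Sg(\bar c)=\Sg(\bar a_1,\dots,\bar a_{n-1})$, and $\bar c\in R$ by induction. Then $\Sg(\bar a_1,\dots,\bar a_n)=\Sg(\bar c,\bar a_n)\subseteq R$.
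\end{proof}

\subsection{First-order definable relations}

Fix a finite $\sigma\subseteq\tau$. Until the end of Proposition~\ref{prop:qe}, all formulas are $\sigma$-formulas. Up to logical equivalence there are finitely many pp-formulas of rank at most $r$ in given free variables. Write $(\D,\bar b)\le_r(\E,\bar a)$ if each of them that holds of $\bar b$ in $\D$ also holds of $\bar a$ in $\E$. We have the following.
\begin{itemize}
\item[$(*)$] If $(\D,\bar b)\le_{r+1}(\E,\bar a)$ and $d\in D$, then $(\D,\bar bd)\le_r(\E,\bar ae)$ for some $e\in E$.
\end{itemize}
Indeed, take the conjunction of the pp-formulas of rank at most $r$ that hold of $\bar bd$, and quantify its last variable existentially.

\begin{lem}\label{lem:glue}
Let $N\subseteq D$, and let $\bar b$ be a tuple from $D\setminus N$ with set of entries $B$. Suppose that every fact of $\D$ that meets $N$ lies in $N\cup B$, and that $g\colon N\cup B\to E$ maps each such fact to a fact of $\E$. Put $\bar a=g(\bar b)$. If $(\D,\bar b)\le_r(\E,\bar a)$, then $(\D,\bar b\bar w)\le_r(\E,\bar a\,g(\bar w))$ for every tuple $\bar w$ from $N\cup B$.
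\end{lem}

\begin{proof}
Entries of $\bar w$ in $B$ only repeat entries of $\bar b$, so it suffices to treat tuples $\bar w$ from $N$. We prove the following by induction on a pp-formula $\chi(\bar x,\bar y,\bar z)$, whose rank we call $j$. If $\bar u$ is a tuple from $D\setminus N$, $\bar u'$ is a tuple from $E$, $\bar w$ is a tuple from $N$, and $(\D,\bar b\bar u)\le_j(\E,\bar a\bar u')$, then
\[ \D\models\chi(\bar b,\bar u,\bar w)\quad\Longrightarrow\quad\E\models\chi(\bar a,\bar u',g(\bar w)). \]
The lemma is the case where $\bar u$ is empty.

(Base case.) If no variable of $\bar z$ occurs in $\chi$, use the hypothesis. If $\chi$ is an equality that holds and involves a variable of $\bar z$, then both its variables belong to $\bar z$, and the claim is clear. Otherwise $\chi(\bar b,\bar u,\bar w)$ is a fact that meets $N$. Any entry of $\bar u$ occurring in it equals some $b_i$. Since equalities are pp-formulas of rank $0$, the corresponding entry of $\bar u'$ equals $a_i=g(b_i)$. So the right-hand side asserts the image of this fact under $g$.

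(Inductive step.) Conjunctions are immediate. Let $\chi=\exists v.\chi'$, and let $d$ be a witness in $\D$. If $d\in N$, append $d$ to $\bar w$. Otherwise append $d$ to $\bar u$, and append to $\bar u'$ the element provided by $(*)$. In both cases the inductive hypothesis applies to $\chi'$.
\end{proof}

For a tuple $\bar a$ from $U$, let $\tp_r(\bar a)$ be the set of pp-formulas of rank at most $r$ that hold of $\bar a$ in $\U$. Its conjunction is equivalent to a single pp-formula of rank at most $r$.

\begin{lem}\label{lem:ext}
Let $\bar aa'$ be a tuple from $U$, and let $\theta(\bar x,y)$ be the conjunction of $\tp_r(\bar aa')$. If $\U\models\exists y.\theta(\bar b,y)$ and $\tp_r(\bar b)\subseteq\tp_r(\bar a)$, then $\tp_r(\bar bb')=\tp_r(\bar aa')$ for some $b'\in U$.
\end{lem}

\begin{proof}
Write $\theta$ as the canonical query of $(\K,\bar cc')$ with $\K\in\mathcal K$. There are homomorphisms $g_0,h\colon\K\to\U$ with $g_0(\bar cc')=\bar aa'$ and $h(\bar c)=\bar b$. Choose $n$ with $h(K)\subseteq U_n$, let $X$ be the set of entries of $\bar c$, and consider the patch $p=(\K,X,h)$ over $\U_n$. Put $b'=\iota_p(c')$. The homomorphism $\iota_p$ shows that $\theta(\bar b,b')$ holds, so $\tp_r(\bar aa')\subseteq\tp_r(\bar bb')$.

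For the reverse inclusion, let $\D$ be the substructure induced by $U_n\cup N_p$. It is a retract of $\U$: first retract onto $\U_{n+1}$, and then apply $\rho_n$ outside $N_p$. It therefore suffices to show that $(\D,\bar bb')\le_r(\U,\bar aa')$.

Define $g(b_i)=a_i$, and $g(p,v)=g_0(v)$ for $v\in K\setminus X$. This is well defined, because every equality that holds of $\bar b$ holds of $\bar a$. We have $g\circ\iota_p=g_0$. Hence $g(b')=a'$, and $g$ maps the facts of $\D$ that meet $N_p$ to facts of $\U$. Finally $(\D,\bar b)\le_r(\U,\bar a)$, since $\D\subseteq\U$ and $\tp_r(\bar b)\subseteq\tp_r(\bar a)$. Now apply Lemma~\ref{lem:glue} with $N=N_p$.
\end{proof}

\begin{prop}\label{prop:qe}
Every $\sigma$-formula of rank $r$ is equivalent in $\U$ to a Boolean combination of pp $\sigma$-formulas of rank at most $r$.
\end{prop}

\begin{proof}
We use induction on the formula. The only non-trivial case is $\exists y.\phi(\bar x,y)$ with $\phi$ of rank $r$. By induction, $\phi$ is equivalent to a finite disjunction of conditions $\tp_r(\bar xy)=\tp_r(\bar aa')$, and we may treat these one at a time. With $\theta$ as in Lemma~\ref{lem:ext}, that lemma shows that some $y$ satisfies such a condition if and only if
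\begin{equation}\label{eq:qe}
\exists y.\theta(\bar x,y)\ \wedge\ \bigwedge\{\neg\chi(\bar x):\chi \text{ pp of rank at most } r,\ \chi\notin\tp_r(\bar a)\}.
\end{equation}
This is a Boolean combination of pp-formulas of rank at most $r+1$.
\end{proof}

We can now prove our main theorem. In item (3), the empty relation counts as generated by the empty set.

\begin{thm}\label{thm:main}
Let $\A$ be a structure with an at most countable relational signature. There are a countable structure $\U$ equivalent to $\A$ and a binary polymorphism $f$ of $\U$ such that, for every $k\ge1$ and $R\subseteq U^k$, the following are equivalent.
\begin{enumerate}[\rm(1)]
\item $R$ is pp-definable in $\U$.
\item $R$ is fo-definable in $\U$ with parameters, and is preserved by $f$.
\item $R$ is the closure under $f$ of finitely many tuples.
\end{enumerate}
If the formula in {\rm(2)} has rank $r$, then $R$ has a pp-definition of rank at most $r$, without parameters, that uses only relation symbols of that formula.
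\end{thm}

\begin{proof}
Take $\U$ from Section~\ref{sec:template} and $f$ from Lemma~\ref{lem:f}. The empty relation is defined by $\bot$, so assume that $R\ne\emptyset$. By Lemma~\ref{lem:f}, the closure of $\bar a_1,\dots,\bar a_n$ under $f$ is $\Sg(\bar a_1,\dots,\bar a_n)$. So (1) and (3) are equivalent by Lemma~\ref{lem:sg}. Clearly (1) implies (2).

Assume (2). Let $R$ be defined by $\phi(\bar x,\bar e)$, where $\phi$ has rank $r$ and $\bar e$ is the tuple of parameters. Let $\sigma$ be the set of relation symbols in $\phi$. By Lemma~\ref{lem:f}, every polymorphism of $\U$ preserves $R$.

\smallskip
\noindent\textbf{Claim.} If $\tp_r(\bar a)=\tp_r(\bar b)$, then $\bar a\in R$ if and only if $\bar b\in R$.

\noindent\emph{Proof of the claim.} Let $N$ be the set of elements that have the same level as some entry of $\bar e$. It is closed. Both $s$ and $s^{-1}$ preserve $R$ and all types. After applying a high power of $s$ to $\bar a$ and $\bar b$, we may therefore assume that their entries lie outside $N$. Apply Lemma~\ref{lem:glue} with $\D=\E=\U$ to the map that is the identity on $N$ and sends $\bar b$ to $\bar a$. This gives $\tp_r(\bar b\bar e)\subseteq\tp_r(\bar a\bar e)$, and equality follows by symmetry. Proposition~\ref{prop:qe} now proves the claim.

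\smallskip
Choose $\bar a_1,\dots,\bar a_n\in R$ representing the finitely many values of $\tp_r$ on $R$. By Lemma~\ref{lem:sg} there is $\bar c$ with $\Sg(\bar c)=\Sg(\bar a_1,\dots,\bar a_n)$, and $\bar c\in R$. Let $\theta$ be the conjunction of $\tp_r(\bar c)$. We show that $\theta$ defines $R$.

Each $\bar a_i$ is the image of $\bar c$ under an endomorphism, so it satisfies $\theta$. Since $\theta$ has rank at most $r$, every tuple of $R$ satisfies $\theta$.

Conversely, Lemma~\ref{lem:sg} gives $\bar d$ with $\theta^\U=\Sg(\bar d)$. From $\theta(\bar d)$ we get $\tp_r(\bar c)\subseteq\tp_r(\bar d)$. From $\bar c\in\Sg(\bar d)$ we get $\tp_r(\bar d)\subseteq\tp_r(\bar c)$. By the claim $\bar d\in R$, and so $\theta^\U=\Sg(\bar d)\subseteq R$.
\end{proof}

\begin{cor}
A relation on $U$ is preserved by $f$ if and only if it is a directed union of pp-definable relations.
\end{cor}

\begin{proof}
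An invariant relation is the directed union of the closures of its finite subsets. Conversely, directed unions of invariant relations are invariant, because $f$ is finitary.
\end{proof}

\subsection{Keeping the pp-definable relations}

Two pp-formulas that are equivalent in $\A$ need not be equivalent in $\U$. The next theorem gives a template in which they are. We identify $A$ with the set of constant sequences in $A^\omega$. For an elementary extension $\M$ of $\A$ and a relation $S$ that is fo-definable in $\A$, let $S^\M$ be defined in $\M$ by the same formula. Let $\widehat S$ be the set of tuples $\bar u$ from $M^\omega$ with $\bar u(i)\in S^\M$ for all $i$.

\begin{thm}\label{thm:retract}
Let $\A$ have an at most countable relational signature, possibly with constants. There are an elementary extension $\M$ of $\A$, a structure $\B$ with $\A\subseteq\B\subseteq\M^\omega$ and $|B|\le|A|+\aleph_0$, an endomorphism $e$ of $\B$, and a binary polymorphism $f$ of $\B$, with the following properties.
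\begin{enumerate}[\rm(1)]
\item $\A$ is a retract of $\B$. Restriction to $A$ is a bijection from the pp-definable relations of $\B$ to those of $\A$.
\item A relation $S\subseteq A^k$ that is fo-definable in $\A$ is pp-definable in $\A$ if and only if $e$ preserves $\widehat S\cap B^k$.
\item A relation that is fo-definable in $\B$ is pp-definable in $\B$ if and only if it is preserved by $e$ and $f$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\M$ from Theorem~\ref{thm:bhm}. There are countably many formulas, so $\M$ has polymorphisms $g_1,g_2,\dots$ of arity $\omega$ such that every fo-definable relation that is not pp-definable is violated by some $g_n$. Let $\bP=\A\times\M\times\M\times\cdots$, and define
\begin{align*}
e(u)&=\bigl(u(0),\ g_1(u(1),u(2),\dots),\ g_2(u(1),u(2),\dots),\ \dots\bigr),\\
f(u,v)&=\bigl(u(0),\ v(1),\ u(1),\ v(3),\ u(3),\ v(5),\ u(5),\ \dots\bigr),\\
q(u)&=\bigl(u(0),\ u(0),\ u(0),\ \dots\bigr).
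\end{align*}
These are polymorphisms of $\bP$. We first prove (1)--(3) for $\bP$ in place of $\B$, reading $\widehat S$ as a relation on $P$.

(1) The map $q$ is a retraction onto $\A$. A pp-formula holds of a tuple in $\bP$ if and only if it holds in $\M$ at every coordinate. So it defines in $\bP$ the relation $\widehat S$, where $S$ is the relation that it defines in $\A$. The restriction of $\widehat S$ to $A$ is $S$.

(2) If $S$ is pp-definable, then so is $\widehat S$, and $e$ preserves it. Otherwise $S$ is non-empty, and some $g_n$ maps a sequence $\bar u(1),\bar u(2),\dots$ of tuples from $S^\M$ to a tuple outside $S^\M$. Choose any $\bar u(0)\in S$. Then $\bar u\in\widehat S$ and $e(\bar u)\notin\widehat S$.

(3) Let $R\subseteq P^k$ be non-empty, fo-definable and preserved by $e$ and $f$. By (2), it suffices to show that $R=\widehat S$ for some $S$ that is fo-definable in $\A$. Apply Theorem~\ref{thm:fv} to a definition of $R$. Call the sets $\alpha_j^\M$ \emph{classes}, and call the list of numbers in that theorem the \emph{profile} of $\bar u$. Every non-empty class meets $A^k$, because $\A\preceq\M$. Let $J$ be the set of those $j$ such that $\alpha_j$ holds at some coordinate of some member of $R$. Let $S$ be defined by $\bigvee_{j\in J}\alpha_j$. Then $R\subseteq\widehat S$.

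Given $\bar u\in R$, form $\bar u'$ as follows. List all coordinates of $\bar u$ in the odd positions. Fill the even positions with a tuple from $A^k$ whose class occurs infinitely often in $\bar u$. Then $\bar u'$ has the same profile as $\bar u$, and so $\bar u'\in R$. For $\bar u,\bar v\in R$, the profile of $f(\bar u',\bar v')$ is the sum of the profiles of $\bar u$ and $\bar v$, truncated at $t$. By repeated addition, $R$ contains a tuple whose profile is $t$ on $J$ and $0$ elsewhere. Hence it contains all tuples with this profile.

Now let $\bar w\in\widehat S$. Put $\bar u(0)=\bar v(0)=\bar w(0)$, and for $i\ge0$ put $\bar u(2i+1)=\bar w(2i+2)$ and $\bar v(2i+1)=\bar w(2i+1)$. Fill the remaining positions of $\bar u$ and of $\bar v$ with tuples from $S$, using each class with index in $J$ infinitely often. Then $\bar u,\bar v\in R$, and so $\bar w=f(\bar u,\bar v)\in R$. This proves that $R=\widehat S$.

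Finally, expand $\bP$ by $e$, $f$, $q$ and the countably many relations $\widehat S$. By the L\"owenheim--Skolem theorem, this expansion has an elementary substructure that contains $A$ and has size at most $|A|+\aleph_0$. Let $\B$ be its reduct to the original signature. The equivalence of two given formulas, and the preservation of a given definable relation by $e$ or $f$, are expressed by fo-sentences of the expansion. So (1)--(3) pass to $\B$.
\end{proof}

\subsection{Tightness of Theorem~\ref{thm:main}}

One might hope that a better template would allow us to use unary polymorphisms only, or to drop both fo-definability and finite generation. Neither is possible in general.

\begin{prop}\label{prop:tight}\leavevmode
\begin{enumerate}[\rm(1)]
\item There is a structure $\A$ with finite signature such that every equivalent structure has an fo-definable relation that is preserved by all endomorphisms and is not pp-definable.
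\item There is a structure $\A$ with two binary relations such that every equivalent structure has at least $2^{\aleph_0}$ binary relations that are preserved by all polymorphisms of all finite and infinite arities.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Necessity of arity two.} Let $\A=(\{0,1\};P,Q)$ with $P=\{0\}$ and $Q=\{1\}$. In an equivalent structure, $P$ and $Q$ are non-empty and disjoint. The relation $(P\times Q)\cup(Q\times P)$ is ep-definable, so endomorphisms preserve it. Over a unary signature, a pp-formula in two variables either implies that they are equal or defines a product of two sets. Our relation is of neither kind.

\textbf{Necessity of a further hypothesis on the relation.} For $p\ge1$, let $\A_p$ consist of two vertices $a_p,b_p$ and the following internally disjoint directed paths from $a_p$ to $b_p$:
\begin{itemize}
\item a red path of length $p$;
\item a blue path of each length $1,\dots,p-1$;
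\item a blue path of length $p+1$, with a blue loop at one inner vertex.
\end{itemize}
There is a blue walk of length $n\ge1$ from $a_p$ to $b_p$ if and only if $n\ne p$. Let $\A$ be the disjoint union of the $\A_p$. Let $\psi_p(x,y)$ be the canonical query of $(\A_p,a_pb_p)$, and let the pp-formula $\beta_n(x,y)$ assert a blue walk of length $n$ from $x$ to $y$.

For $n\ne p$, the formula $\psi_p$ logically implies $\beta_n$. In $\A$, only the vertices $a_i$ have outgoing edges of both colours, and only the vertices $b_i$ have incoming edges of both colours. The red path then shows that $(a_p,b_p)$ is the only pair satisfying $\psi_p$. So $\psi_p$ is satisfiable in $\A$ and $\psi_p\wedge\beta_p$ is not.

Let $\B$ be equivalent to $\A$, and choose $\bar c_p\in\psi_p^\B$ for each $p$. For a set $I$ of positive integers, the relation $\bigcap_{n\in I}\beta_n^\B$ contains $\bar c_p$ if and only if $p\notin I$. These relations are therefore pairwise distinct. As intersections of pp-definable relations, they are preserved by all polymorphisms.
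\end{proof}

\section{Existential-positively closed models}

We recall some notions from \cite[Section 4]{BHM}. A model of a theory $T$ is \emph{epc for $T$} if every homomorphism from it to a model of $T$ reflects ep-formulas. We call a template \emph{epc} if it is epc for the set of negated ep-sentences that it satisfies. A \emph{model-complete core theory} is one for which all homomorphisms between models are elementary embeddings.

By \cite[Theorem 4.15]{BHM}, $T$ is a model-complete core theory if and only if every fo-formula is equivalent modulo $T$ to an ep-formula, and in that case all models of $T$ are epc for $T$. If $T=\Th(\C)$ is such a theory, then by \cite[Propositions 4.21 and 4.22]{BHM} its models are exactly the epc templates equivalent to $\C$.

\begin{thm}\label{thm:epc}
There are a complete model-complete core theory $T$ with finite relational signature and a formula $S(x)$ such that, in every model $\M$ of $T$:
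\begin{enumerate}[\rm(1)]
\item $S$ is not pp-definable;
\item $S$ is preserved by all finitary polymorphisms;
\item if $|M|<2^{\aleph_0}$, then $S$ is preserved by all polymorphisms of arity $\omega$.
\end{enumerate}
Moreover, $T$ has saturated models of every infinite cardinality.
\end{thm}

\begin{proof}
Let $C=\mathbb Z\times\{0,1\}$ and $s(z,i)=(z+1,i)$. Write $o=(0,0)$ and $S=\mathbb Z\times\{0\}$. The relations of $\C$ are the graph of $s$, the sets
\[ \{o\},\qquad N=S\setminus\{o\},\qquad Q=C\setminus S, \]
the relation $\ne$, and
\[ H=\{(u,v,w,z): u=v\rightarrow w=z\}. \]
Let $T=\Th(\C)$. The set $S$ is defined by the ep-formula $N(x)\vee N(s(x))$.

A model of $T$ is a disjoint union of infinite $s$-orbits, each contained in $S$ or in $Q$. An $\omega$-saturated model has infinitely many orbits of both kinds. For two such models, the isomorphisms between finite unions of orbits that include the orbit of $o$ form a back-and-forth system. So $T$ has quantifier elimination in the language $\{s,s^{-1},o,S\}$. It follows that the model with $\kappa$ orbits of each kind is saturated, for every infinite $\kappa$. The graphs of terms are pp-definable in $\C$, and $S$, its complement and $\ne$ are ep-definable. Hence every formula is equivalent to an ep-formula, and $T$ is a model-complete core theory.

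(1) Let $\M'$ be a model with $2^{\aleph_0}$ orbits of each kind. The power $\C^\omega$ is also a union of infinite $s$-orbits, at most $2^{\aleph_0}$ of them. So there is an injection $h\colon C^\omega\to M'$ that commutes with $s$ and satisfies the following:
\begin{itemize}
\item $h(o,o,\dots)=o$;
\item every other orbit that meets $N^\omega$ is mapped into $S$;
\item every remaining orbit is mapped into $Q$.
\end{itemize}
The map $h$ preserves $N$: a member of $N^\omega$ is sent into $S$, and by injectivity not to $o$. It preserves $Q$, because an orbit that meets $Q^\omega$ is contained in $Q^\omega$. Injectivity also shows that $h$ preserves $\ne$ and $H$. Thus $h\colon\C^\omega\to\M'$ is a homomorphism.

Let $a\in S^\omega$ enumerate $S$. This sequence is not constant, and every $s^m(a)$ has a coordinate equal to $o$. Hence $h(a)\in Q$. If a pp-formula defined $S$ in one model of $T$, it would do so in all of them. It would then hold of $a$ in $\C^\omega$ and of $h(a)$ in $\M'$, a contradiction.

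(2) Let $g$ be an $n$-ary polymorphism of $\M$, and let $a_1,\dots,a_n\in S$. Choose $m\ge0$ with $s^m(a_i)\ne o$ for all $i$. Then all $s^m(a_i)$ lie in $N$, so
\[ s^m(g(a_1,\dots,a_n))=g(s^m(a_1),\dots,s^m(a_n))\in N. \]
Hence $g(a_1,\dots,a_n)\in S$.

(3) Let $g\colon\M^\omega\to\M$ be a homomorphism. Code finite binary words by distinct elements of $M$, and associate with each infinite binary word its sequence of prefixes. This gives $2^{\aleph_0}$ members of $M^\omega$, any two of which agree in only finitely many coordinates. Two of them, $u$ and $v$, satisfy $g(u)=g(v)$. Choose $n$ such that $u(i)\ne v(i)$ for all $i>n$. If $w,z\in M^\omega$ agree in the coordinates $0,\dots,n$, then $(u,v,w,z)$ lies in $H$ at every coordinate, and so $g(w)=g(z)$. Thus $g$ is obtained from the finitary polymorphism $g(x_0,\dots,x_n,x_n,\dots)$ by adding dummy arguments, and (2) applies.
\end{proof}

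The saturated models of $T$ satisfy all three hypotheses proposed in the question from \cite{BHM}, so the answer is negative in each case. Furthermore, $\CSP(\C)$ has no epc template in which finitary polymorphisms characterize pp-definability of fo-definable relations.

\section{Applications}

In this section $\A$ has a finite signature, and $\U$ is the template from Section~\ref{sec:template}.

\subsection{Deciding pp-definability}

\begin{prop}
The theory of $\U$ is Turing equivalent to $\CSP(\A)$. With an oracle for $\CSP(\A)$, one can decide whether a given fo-formula defines a pp-definable relation in $\U$, and if so compute a pp-definition.
\end{prop}

\begin{proof}
The problem $\CSP(\A)$ is a fragment of $\Th(\U)$. For the converse, we first show how to decide, for pp-formulas $\theta(\bar x)$ and $\chi(\bar x)$ with $\bar x$ non-empty, whether $\theta$ entails $\chi$ in $\U$. The oracle decides satisfiability, so we may assume that they are the canonical queries of $(\K,\bar c)$ and $(\K',\bar c')$ with $\K,\K'\in\mathcal K$. Regard $\K$ as a block. By the proof of Lemma~\ref{lem:sg}, the entailment holds if and only if $\U\models\chi(\bar c)$. Now $\rho^{-1}(K)$ is closed and retracts onto $K$, and $\K'$ maps to $\U$. So $\chi(\bar c)$ holds if and only if the union of the connected components of $\K'$ that meet $\bar c'$ has a homomorphism to $\K$ sending $\bar c'$ to $\bar c$. This is a finite check.

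By recursion on $r$, one can compute a finite list $\Phi_{r,k}$ of pp-formulas of rank at most $r$ in $k$ free variables that represents all such formulas up to equivalence. By Lemma~\ref{lem:sg}, the types $\tp_r(\bar a)$ of $k$-tuples are exactly the sets of consequences of rank at most $r$ of the members of $\Phi_{r,k}$ that are satisfiable in $\U$. We can therefore list these types and compute formula~\eqref{eq:qe}, which makes Proposition~\ref{prop:qe} effective. In particular, any sentence can be converted to a Boolean combination of pp-sentences, which the oracle evaluates.

By Theorem~\ref{thm:main}, a formula of rank $r$ in $k$ variables defines a pp-definable relation if and only if it is equivalent in $\U$ to a member of $\Phi_{r,k}$. This takes finitely many questions to $\Th(\U)$.
\end{proof}

\subsection{A hardness criterion}

A \emph{pp-power} of $\A$ is a structure on some $A^d$ whose relations, viewed as relations on $A$, are pp-definable. We say that $\A$ \emph{pp-constructs} $\D$ if $\D$ is homomorphically equivalent to a pp-power of $\A$. If $\D$ has finite signature, then $\CSP(\D)$ reduces to $\CSP(\A)$ in polynomial time \cite{BOP}.

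A \emph{minion homomorphism} $\xi\colon\Pol(\U)\to\Pol(\D)$ is a map that preserves arities and commutes with permuting, identifying and adding variables. For finite $\D$, we call it \emph{uniformly continuous} if there is a non-empty finite $F\subseteq U$ such that $\xi(g)$ depends only on the restriction of $g$ to arguments from $F$. The next proof follows the argument of \cite{BOP}, with Lemma~\ref{lem:sg} in place of $\omega$-categoricity.

\begin{prop}
Let $\D$ be a finite structure with finite signature. Then $\A$ pp-constructs $\D$ if and only if there is a uniformly continuous minion homomorphism $\Pol(\U)\to\Pol(\D)$.
\end{prop}

\begin{proof}
Pp-powers of $\A$ and $\U$ given by the same formulas are equivalent. By compactness, a structure is homomorphically equivalent to the finite structure $\D$ if and only if it is equivalent to $\D$. So we may replace $\A$ by $\U$.

(Forwards.) Let $\E$ be a pp-power of $\U$, with homomorphisms $\lambda\colon\D\to\E$ and $\mu\colon\E\to\D$. Put $\xi(g)(d_1,\dots,d_m)=\mu(g(\lambda(d_1),\dots,\lambda(d_m)))$. This is a minion homomorphism. For $F$ take the set of entries of the tuples $\lambda(d)$.

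(Backwards.) Let $D=\{1,\dots,n\}$, and let $\lambda(d)\colon F^n\to U$ be the $d$-th projection. We define a structure $\E$ on $U^{F^n}$. If $R^\D=\{\bar t_1,\dots,\bar t_m\}$, put $R^\E=\Sg(\lambda(\bar t_1),\dots,\lambda(\bar t_m))$; if $R^\D$ is empty, let $R^\E$ be empty. By Lemma~\ref{lem:sg}, $\E$ is a pp-power of $\U$. Clearly $\lambda\colon\D\to\E$ is a homomorphism.

For an $n$-ary polymorphism $g$, put $\mu(g|_{F^n})=\xi(g)(1,\dots,n)$. This is well defined by the choice of $F$. Define $\mu$ arbitrarily on the rest of $E$. A tuple of $R^\E$ has the form $g(\lambda(\bar t_1),\dots,\lambda(\bar t_m))$ for an $m$-ary polymorphism $g$. Its $j$-th entry is the restriction to $F^n$ of $g(x_{\bar t_1(j)},\dots,x_{\bar t_m(j)})$. So $\mu$ maps the tuple to $\xi(g)(\bar t_1,\dots,\bar t_m)\in R^\D$, and $\mu$ is a homomorphism.
\end{proof}

In particular, $\CSP(\A)$ is NP-hard whenever $\Pol(\U)$ has a uniformly continuous minion homomorphism to the projections on a two-element set. To see this, take for $\D$ the template of 1-in-3-SAT.

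\section{Concluding remarks and open problems}

For a prescribed first-order theory, infinitary polymorphisms and uncountable models can both be necessary to characterize pp-definability of fo-definable relations. For a prescribed CSP, neither is: a countable template and one binary operation are enough. In that template, finite generation gives a criterion that makes no reference to first-order logic.

Two questions remain. By Proposition~\ref{prop:tight}(2), some CSPs have no template in which \emph{every} invariant relation is pp-definable; which CSPs do have one? And for which model-complete core theories do the finitary polymorphisms of a saturated model characterize pp-definability of fo-definable relations?

\begin{thebibliography}{99}

\bibitem{AR} S.~Abramsky and L.~Reggio. Arboreal categories and equi-resource homomorphism preservation theorems. arXiv:2211.15808.

\bibitem{Barr} M.~Barr. Exact categories. In \emph{Lecture Notes in Mathematics} 236, Springer, 1971, 1--120.

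\bibitem{BOP} L.~Barto, J.~Opr\v{s}al and M.~Pinsker. The wonderland of reflections. \emph{Israel Journal of Mathematics} 223 (2018), 363--398.

\bibitem{BHM} M.~Bodirsky, M.~Hils and B.~Martin. On the scope of the universal-algebraic approach to constraint satisfaction. \emph{Logical Methods in Computer Science} 8(3:13) (2012), 1--30.

\bibitem{BMM} M.~Bodirsky, B.~Martin and A.~Mottet. Discrete temporal constraint satisfaction problems. \emph{Journal of the ACM} 65(2) (2018).

\bibitem{BN} M.~Bodirsky and J.~Ne\v{s}et\v{r}il. Constraint satisfaction with countable homogeneous templates. \emph{Journal of Logic and Computation} 16 (2006), 359--373.

\bibitem{BKKR} V.~G.~Bodnar\v{c}uk, L.~A.~Kalu\v{z}nin, V.~N.~Kotov and B.~A.~Romov. Galois theory for Post algebras, I and II. \emph{Cybernetics} 5 (1969).

\bibitem{CM} H.~Chen and M.~M\"uller. An algebraic preservation theorem for $\aleph_0$-categorical quantified constraint satisfaction. \emph{Logical Methods in Computer Science} 9(1:15) (2013), 1--23.

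\bibitem{FV} S.~Feferman and R.~L.~Vaught. The first order properties of products of algebraic systems. \emph{Fundamenta Mathematicae} 47 (1959), 57--103.

\bibitem{Geiger} D.~Geiger. Closed systems of functions and predicates. \emph{Pacific Journal of Mathematics} 27 (1968), 95--100.

\bibitem{Los} J.~{\L}o\'s. Un th\'eor\`eme sur les superpositions des fonctions d\'efinies dans les ensembles arbitraires. \emph{Fundamenta Mathematicae} 37 (1950), 84--86.

\bibitem{Makkai} M.~Makkai. On full embeddings I. \emph{Journal of Pure and Applied Algebra} 16 (1980), 183--195.

\bibitem{PP} C.~Pech and M.~Pech. On polymorphism-homogeneous relational structures and their clones. arXiv:1305.1159.

\bibitem{Romov} B.~A.~Romov. Positive primitive structures. In \emph{Proceedings of ISMVL 2009}, 72--76.

\bibitem{Rossman} B.~Rossman. Homomorphism preservation theorems. \emph{Journal of the ACM} 55(3) (2008).

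\end{thebibliography}

\end{document}
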